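\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[teo]{Definition}
\newtheorem{rem}[teo]{Remark}
\newtheorem{problem}[teo]{Problem}

\newcommand{\Psiw}{\Psi_{\mathrm w}}
\newcommand{\sspan}[2]{\langle #1,#2\rangle}

\title{Modularity and Complexity in Social Choice:\\ Computing Universal Basins of Attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Amendola and Settepanella gave an $O(M^3\log M)$ algorithm for the universal basin of attraction of a social outcome, where the $M=m_1\dotsm m_n$ outcomes are described by $n$ features with $m_1,\dotsc,m_n$ values.
We compute the same output in $O(N)$ time on a word RAM, where $N=\prod_i(2m_i-1)\leqslant M^{\log_23}<M^{1.585}$.
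This is optimal up to an absolute constant for every choice of the $m_i$: even a randomized algorithm must read $\Omega(N)$ social preferences.
The notion of best neighbor tested by their algorithm is stronger than the one in their definition of the model.
For the latter we give an $O(M^{2.39})$ algorithm, which uses fast matrix multiplication, and we show that the complexity is $\Theta(M^2/\min_i m_i)$ when $n$ is fixed.
\end{abstract}

\begin{center}
{\small{\bf Keywords}:\\
Social rule, object, basin of attraction, tournament,\\ algorithm, query complexity.}
\end{center}

\section*{Introduction}

A society that compares alternatives two at a time may find that each of them is defeated by some other one.
When the alternatives are made of several features, however, not all comparisons need to take place.
In the model of Marengo and Settepanella~\cite{MS} an authority groups the features into bundles, called {\em objects}, and each vote may change one object only.
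The result then depends on the objects and on the {\em status quo}.
The {\em universal basin of attraction} of a social outcome $z$ collects the starting points from which some choice of objects leads the society to $z$ and keeps it there.
It therefore describes how much can be achieved by bundling alone.

In~\cite{AS} Amendola and Settepanella studied this model by means of tournaments.
Their main result~\cite[Theorem~5.1]{AS} is an algorithm that finds a universal basin, together with the least number of votes needed from each of its points, in $O(M^3\log M)$ time for $M$ social outcomes.
The probabilistic and numerical study of the model was continued by Amendola, Marengo, Pirino, Settepanella and Takemura~\cite{AMPST}.
We know of no later improvement of the running time, and of no lower bound.

More is known for tournaments without features.
Balasubramanian, Raman and Srinivasaragavan~\cite{BRS} showed that $2M-\lfloor\log_2M\rfloor-2$ comparisons are necessary and sufficient to find a Condorcet winner, if there is one.
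In contrast, Maiti and Dey~\cite{MD} showed that the top cycle, the uncovered set and several other tournament solutions require $\Omega(M^2)$ comparisons.
A universal basin is defined by reachability, as the top cycle is, so one might expect a quadratic barrier here too.

\bigskip

In this paper we show that the problem solved in~\cite{AS} has no such barrier, and we determine its complexity.
If the $i$-th feature takes $m_i$ values, both the time (on a word RAM) and the number of comparisons have order exactly
$$
N=\prod_{i=1}^n(2m_i-1).
$$
This number equals $M^{\log_23}$ for binary features, it is smaller in all other cases, and it is $O(M)$ when the number of features is bounded.
In particular, for large $M$, most of the social rule is never read.

One point of the model needs care.
The algorithm of~\cite{AS} accepts a new outcome if it defeats all the outcomes available in the vote, while the definition in the same paper only asks it to defeat those preferred to the {\em status quo}.
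We call the two notions {\em strong} and {\em weak}.
They agree for transitive social rules but not in general, and we treat both.
The result above concerns the strong one.

Section~\ref{sec:prelim} collects the computational tools, and Section~\ref{sec:model} describes the model.
In Section~\ref{sec:theory} we will reduce the basin to a reachability problem and isolate $N$ pairs of outcomes that determine all strong moves.
In Section~\ref{sec:algorithm} we will give the $O(N)$ algorithm (Theorem~\ref{teo:upper}), and deduce that the strong basins of {\em all} outcomes can be found in $O(M^{\log_25})$ time.
The matching lower bound for one basin (Theorem~\ref{teo:lower}) is proved in Section~\ref{sec:lower}.

In Section~\ref{sec:weak} we will turn to the weak notion.
We will compute the basin in $O(M^{2.39})$ time and prove that $\Omega(M^2/\min_im_i)$ comparisons are needed.
The latter bound is attained when the number of features is fixed; in general a gap in the running time remains.
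We close with an example on six outcomes that separates the two notions.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Tournaments and comparisons}

\paragraph{Winners}
A {\em tournament} on a finite set $X$ specifies exactly one of $x\succ y$ and $y\succ x$ for all distinct $x,y\in X$.
In the first case $x$ {\em dominates} $y$.
An element $y$ of a subset $Y$ {\em wins} $Y$ if it dominates all the other elements of $Y$.
A {\em comparison} reads the orientation of one pair.

A {\em knock-out} scans a list of $k$ elements, compares each new one with the current survivor, and keeps the dominating one.
It makes $k-1$ comparisons, and if the list has a winner then the winner survives.
Running a knock-out and then checking the survivor is the usual way to look for a Condorcet winner (see~\cite{BRS}).

\paragraph{Blocks}
A randomized algorithm is required to be correct with probability at least $2/3$ on every input.
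Its number of comparisons is the expected number on the worst input.
Our lower bounds rest on a standard fact about a disjunction of conjunctions (compare Saks and Wigderson~\cite{SW}), which we prove in the form we need.

\begin{lem}\label{lem:blocks}
Let $L$ unordered pairs of elements of $X$ be divided into disjoint non-empty blocks.
Call one orientation of each of these pairs positive, and fix the orientations of all the other pairs.
A randomized algorithm that decides whether some block is entirely positive makes at least $L/18$ comparisons.
\end{lem}

\begin{proof}
In each block choose one pair, uniformly and independently, to be negative, and let the others be positive.
Fix a block of size $s$.
Along with the run on this random input, consider the run with the same coin tosses on the input in which this block is made entirely positive.
Let $q$ be the number of distinct pairs of the block read in the second run.
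That run is independent of the position of the negative pair in the block.

The two runs coincide until the negative pair is read, and their answers differ with probability at least $1/3$.
Hence $\mathbb E[q]/s\geqslant1/3$.
If the negative pair is the $t$-th of the $q$ pairs, the first run reads at least $t$ pairs of the block.
So the expected number of pairs it reads there is at least
$$
\mathbb E\left[\frac{1+\dotsb+q}{s}\right]\geqslant\frac{\mathbb E[q]^2}{2s}\geqslant\frac{s}{18}.
$$
We conclude by summing over the blocks.
\end{proof}

\subsection{Computation}

\paragraph{The machine}
We use a word RAM, i.e.~a random access machine with words of $O(\log M)$ bits, where $M=\#X$, and unit-cost arithmetic.
The tournament is a read-only table, so a comparison costs one step.
(On this machine the bound of~\cite{AS} loses its logarithm but stays cubic.)

The next lemma is the table look-up simulation of Hopcroft, Paul and Valiant~\cite{HPV}.
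It serves only to remove a logarithmic factor.

\begin{lem}\label{lem:speedup}
Fix a deterministic multitape Turing machine, and let $1\leqslant n\leqslant\log_2M$ and $\ell=O(M^2)$.
If on an input of length $O(\ell)$ the machine uses $O(\ell)$ cells and $O(n\ell)$ steps, its output can be computed in $O(\ell+2^n)$ time.
\end{lem}

\begin{proof}
Cut the tapes into segments of $b=\lceil\varepsilon n\rceil$ cells, and store each segment in $O(1)$ words.
The effect of the next $b$ steps depends only on the state, the offsets of the heads in their segments, and the three segments around each head.
There are $2^{O(b)}$ possibilities.
If the constant $\varepsilon>0$ is small enough, all their effects can be tabulated in $O(2^n)$ time.
The run then takes $O(n\ell/b)=O(\ell)$ look-ups.
Packing the input and unpacking the output take $O(\ell)$ time.
\end{proof}

\paragraph{Matrix multiplication}
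For every $\varepsilon>0$, two $k\times k$ integer matrices can be multiplied with $O(k^{9/4+\varepsilon})$ arithmetic operations.
This exponent was obtained by OpenAI~\cite{OpenAI} over the complex numbers; we use the integer version of Pass~\cite{Pass}.
The algorithm is a block recursion of depth $O(\log k)$ based on a fixed identity, so for matrices with entries $0$ and $1$ all intermediate numbers have $O(\log k)$ bits.
This result is needed only in parts (ii) and (iii) of Theorem~\ref{teo:weakupper}.

\section{Structure of the model}
\label{sec:model}

We recall the model of~\cite{MS,AS}, using sets of features in place of hyperplane arrangements.
We write $[k]=\{1,\dotsc,k\}$.

\paragraph{Features and faces}
There are $n$ features, and the $i$-th takes $m_i\geqslant2$ values.
(A feature with one value can be discarded.)
The set of {\em social outcomes} is
$$
X=\prod_{i=1}^n\{0,\dotsc,m_i-1\},
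$$
and a {\em social rule} is a tournament $\succ$ on $X$.
Throughout the paper,
$$
M=\prod_{i=1}^nm_i,\qquad N=\prod_{i=1}^n(2m_i-1),\qquad m_I=\prod_{i\in I}m_i\quad(I\subseteq[n]).
$$
Let $D(x,y)=\{i\mid x_i\neq y_i\}$; this set is called $\overline{\mathcal H}_{x,y}$ in~\cite{AS}.
The {\em face of type $I$} through $x$ is
$$
F(x,I)=\{w\in X\mid D(x,w)\subseteq I\}.
$$
There are $M/m_I$ faces of type $I$, each with $m_I$ elements.
The smallest face containing $x$ and $y$ is $\sspan{x}{y}=F(x,D(x,y))$.
For $y\in X$ we put
$$
K_y=\{I\subseteq[n]\mid y\text{ wins }F(y,I)\}.
$$
This family is closed under taking subsets.

\paragraph{Objects and local optima}
An {\em object} is a non-empty subset of $[n]$.
An {\em objects scheme} is a family $A$ of objects, possibly overlapping, whose union is $[n]$.
The {\em preferred neighbors} of $x$ for an object $I$ form the set
$$
\Phi(x,I)=\{w\in F(x,I)\mid w\succ x\}.
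$$
An outcome $z$ is a {\em local optimum} for $A$ if $\Phi(z,I)$ is empty for all $I\in A$, i.e.~if $A\subseteq K_z$.
Such a scheme exists exactly when $K_z$ contains all singletons, and then $z$ is called {\em free}.

\paragraph{Best neighbors}
An outcome $y\in\Phi(x,I)$ is a {\em strong best neighbor} of $x$ for $I$ if it wins $F(x,I)$.
It is a {\em weak best neighbor} if it wins $\Phi(x,I)$.
A strong best neighbor is also a weak one, and the converse holds if $\succ$ is transitive.

\paragraph{Universal basins}
A strong {\em domination path} through $A$, of length $s\geqslant0$, is a sequence $x_0,\dotsc,x_s$ in which each term after the first is a strong best neighbor of the previous one for some object of $A$.
Agendas need not be mentioned: they may repeat objects, so every such path follows some agenda.

\begin{defi}
The strong {\em universal basin of attraction} $\Psi(z)$ is the set of all $x$ joined to $z$ by a strong domination path through a scheme for which $z$ is a local optimum.
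The least length of such a path is the {\em deepness} of $x$.
If $\Psi(z)=X$, then $z$ is a {\em u-local optimum}.
The weak basin $\Psiw(z)$ and the weak deepness are defined in the same way with weak best neighbors.
\end{defi}

\section{Theoretical results}
\label{sec:theory}

We first remove the objects schemes from the problem.
The reduction is essentially the layer-by-layer description of the basin in~\cite{MS,AS}.

An ordered pair $(x,y)$ of distinct outcomes is a strong (resp.~weak) {\em move} from $x$ to $y$ if $y$ is a strong (resp.~weak) best neighbor of $x$ for $D(x,y)$.
Explicitly:
\begin{itemize}
\item it is a strong move if $y$ wins $\sspan{x}{y}$, i.e.~if $D(x,y)\in K_y$;
\item it is a weak move if $y\succ x$ and no element of $\sspan{x}{y}$ dominates both $x$ and $y$.
\end{itemize}
The {\em type} of the move is $D(x,y)$.
A move is {\em admissible for $z$} if its type belongs to $K_z$.

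\begin{prop}\label{prop:moves}
If $z$ is not free, both its basins are empty.
If $z$ is free, then $x$ belongs to $\Psi(z)$ (resp.~$\Psiw(z)$) if and only if a sequence of strong (resp.~weak) moves admissible for $z$ leads from $x$ to $z$.
The deepness is the least length of such a sequence.
\end{prop}

\begin{proof}
The first statement follows from the definitions.
Let $z$ be a local optimum for $A$, and let $y$ be a best neighbor of $x$ for $I\in A$.
Then $D(x,y)\subseteq I\in K_z$, so $D(x,y)\in K_z$.
Moreover, $y$ remains a best neighbor of the same kind when $I$ shrinks to $D(x,y)$.
Thus a domination path through $A$ consists of admissible moves.
Conversely, if $z$ is free, $K_z\setminus\{\emptyset\}$ is a scheme for which $z$ is a local optimum, and every sequence of admissible moves is a domination path through it.
\end{proof}

\begin{rem}\label{rem:old}
For a free $z$, the algorithm \textsc{ComputeUniversalBasin} of~\cite{AS} starts with the layer $E_0^z=\{z\}$.
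It puts a new outcome $x$ in $E^z_{d+1}$ when some $y\in E^z_d$ satisfies
$$
y\succ x,\qquad D(x,y)\nsupseteq D(w,y)\ \ \forall w\succ y,\qquad D(x,y)\nsupseteq D(w,z)\ \ \forall w\succ z.
$$
The last two conditions say that $D(x,y)\in K_y\cap K_z$.
Its output is therefore exactly the strong basin $\Psi(z)$, divided according to deepness.
\end{rem}

\paragraph{Candidates}
We attach to each face $F$ a {\em candidate} $c(F)\in F$.
If $F=\{x\}$, let $c(F)=x$.
If $F$ has type $I\neq\emptyset$, let $i=\max I$ and split $F$ into $m_i$ faces according to the value of the $i$-th feature.
Then $c(F)$ is the survivor of the knock-out among the candidates of these faces, listed by increasing value.
Put
$$
C_y=\{I\subseteq[n]\mid c(F(y,I))=y\}.
$$
By induction, the winner of a face, if there is one, is its candidate.
Also, the candidate of a face is the candidate of the part in which it lies.
Hence
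\begin{equation}\label{eq:cand}
K_y\subseteq C_y,\qquad\text{and}\qquad\emptyset\neq I\in C_y\ \Longrightarrow\ I\setminus\{\max I\}\in C_y.
\end{equation}
We call $(x,y)$ a {\em candidate pair} if $c(\sspan{x}{y})=y$, allowing $x=y$.
Every strong move is a candidate pair.

\begin{prop}\label{prop:count}
For $0\leqslant k\leqslant n$, the number of candidate pairs with $D(x,y)\subseteq[k]$ is
$$
N_k=\prod_{i\leqslant k}(2m_i-1)\prod_{i>k}m_i.
$$
In particular there are exactly $N$ candidate pairs.
Moreover, $\sum_{k=0}^nN_k\leqslant3N$ and $N\leqslant\min\{M^{\log_23},2^nM\}$.
\end{prop}

\begin{proof}
Each of the $\prod_{i\notin I}m_i$ faces of type $I$ has one candidate $y$, and contains $\prod_{i\in I}(m_i-1)$ outcomes $x$ with $D(x,y)=I$.
Summing over $I\subseteq[k]$ gives $N_k$.
Since $m_i\leqslant\frac23(2m_i-1)$, we have $N_k\leqslant(2/3)^{n-k}N$, which bounds the sum.
The convex function $t^{\log_23}-2t+1$ vanishes at $1$ and $2$, so it is non-negative for $t\geqslant2$.
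This gives $N\leqslant M^{\log_23}$, and $N\leqslant2^nM$ is clear.
\end{proof}

Checking each candidate against its whole face would cost about $2^nM$ comparisons, which is $M^2$ for binary features.
The next proposition shows that the candidate pairs suffice.
Say that a face $F$ is {\em spoiled} if $x\succ y$ for some candidate pair $(x,y)$ with $\sspan{x}{y}=F$, and put
$$
L_y=\{I\in C_y\mid F(y,I)\text{ is not spoiled}\}.
$$
The {\em interior} of a family $L$ of sets is $L^\circ=\{I\mid J\in L\text{ for all }J\subseteq I\}$.

\begin{prop}\label{prop:interior}
For every outcome $y$ we have $K_y=L_y^\circ$.
\end{prop}

\begin{proof}
If $I\in K_y$ and $J\subseteq I$, then $y$ wins $F(y,J)$.
So $y$ is its candidate and this face is not spoiled, i.e.~$J\in L_y$.
Conversely, let $I\in L_y^\circ$ and $w\in F(y,I)\setminus\{y\}$.
Then $D(w,y)\in L_y$, so $(w,y)$ is a candidate pair whose face is not spoiled.
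Hence $y\succ w$.
\end{proof}

\section{The algorithm}
\label{sec:algorithm}

\paragraph{Codes}
The families $L_y$ must be stored compactly, because full tables would have $2^nM$ entries.
We write them as binary trees.
A {\em code of height $0$} is one of the symbols $\mathtt0$ and $\mathtt1$.
For $1\leqslant h\leqslant n$, a {\em code of height $h$} is either $\mathtt0$ or a word $(UV)$, where $U$ and $V$ are codes of height $h-1$.

A code of height $h$ represents a family of sets of the last $h$ features.
The code $\mathtt0$ represents the empty family, and $\mathtt1$ represents $\{\emptyset\}$.
The code $(UV)$ represents the sets of $U$, together with the sets of $V$ with the feature $n-h+1$ added.

\begin{lem}\label{lem:codes}
Given codes of height $n$ of total length $\ell$, where $n\leqslant\ell=O(M^2)$, one can compute in $O(\ell+2^n)$ time codes of total length at most $\ell$ for the interiors of the families they represent.
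\end{lem}

\begin{proof}
For codes of equal height, let $U\wedge V=\mathtt0$ if either of them is $\mathtt0$, and otherwise let
$$
\mathtt1\wedge\mathtt1=\mathtt1,\qquad(U_0U_1)\wedge(V_0V_1)=(W_0W_1)\quad\text{with }W_j=U_j\wedge V_j.
$$
This code represents the intersection of the two families and is not longer than $V$.
A multitape Turing machine produces it in linear time by reading $U$ and $V$ in parallel.
When it meets $\mathtt0$ in one of them, it writes $\mathtt0$ and skips the corresponding subcode of the other, matching brackets with a unary counter.

We treat one feature at a time, as in Yates's method~\cite{Yates}.
In pass $i$, for $i=1,\dotsc,n$, we take every subcode $(UV)$ enclosed in exactly $i-1$ pairs of brackets and replace $V$ by $U\wedge V$.
This deletes precisely those sets $I\ni i$ for which $I\setminus\{i\}$ is not in the current family.
By induction, after pass $i$ a family $L$ has become
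$$
\{I\mid I\setminus J\in L\text{ for all }J\subseteq[i]\}.
$$
After pass $n$ it is $L^\circ$.

The subcodes treated in one pass are disjoint, and they are located by a unary depth counter on which position $i$ is marked.
For each of them the machine copies $U$ to a work tape and then reads the copy in parallel with $V$.
Codes never grow, so a pass takes $O(\ell)$ steps and cells.
A fixed machine, given the codes and $n$ in unary, thus performs all passes in $O(n\ell)$ steps on $O(\ell)$ cells.
Lemma~\ref{lem:speedup} completes the proof.
\end{proof}

Given a social rule and an outcome $z$, the algorithm \textsc{KnockOutBasin} performs the following steps.

\begin{enumerate}[{Step}~1.]
\item Compute the candidate of every face.
\item List the candidate pairs. Compare the two outcomes of each pair with $x\neq y$, and mark the spoiled faces.
\item Write a code of $L_y$ for every $y$ and compute the interiors. For every $I\in L_y^\circ$, mark the face $F(y,I)$ as won. Store $L_z^\circ$ in a table indexed by the subsets of $[n]$.
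\item If some singleton is missing from $L_z^\circ$, return the empty set.
\item Keep the candidate pairs $(x,y)$ with $x\neq y$ such that $\sspan{x}{y}$ is won and $D(x,y)\in L_z^\circ$. Run a breadth-first search from $z$, following these pairs backwards, and return its layers.
\end{enumerate}

\begin{teo}\label{teo:upper}
For every social rule and every outcome $z$, the algorithm \textsc{KnockOutBasin} finds the strong basin $\Psi(z)$ and the deepness of each of its elements.
It makes fewer than $2N$ comparisons and runs in $O(N)$ time, with an absolute implied constant.
In particular the time is $O(M^{\log_23})$, and it is $O(M)$ for a bounded number of features.
\end{teo}

\begin{proof}
We begin with correctness.
By Proposition~\ref{prop:interior}, Step~3 finds the families $K_y$.
By~\eqref{eq:cand}, a face is marked as won exactly when its candidate wins it.
So Step~4 tests whether $z$ is free, and Step~5 keeps exactly the strong moves admissible for $z$.
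Proposition~\ref{prop:moves} shows that the output is correct.

Next we count the comparisons.
In Step~1 a face of type $I\neq\emptyset$ needs $m_{\max I}-1\leqslant\prod_{i\in I}(m_i-1)$ of them, which is at most the number of candidate pairs spanning it.
Hence Step~1 makes at most $N-M$ comparisons.
Step~2 makes $N-M$, and the other steps make none.

It remains to bound the time.
Write a face as a word whose $i$-th digit is $m_i$ if $i$ belongs to its type, and is the fixed value of the $i$-th feature otherwise.
Outcomes, faces and subsets of $[n]$ are then numbers in mixed radix, and one digit can be read or changed in constant time.
Tables indexed by them have at most $\prod_i(m_i+1)\leqslant N$ entries.

In Step~1 we visit the faces in lexicographic order, so that the parts of a face precede it.
This is done by a depth-first traversal of the tree of prefixes, which has fewer than $2N$ nodes.
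We carry along the number of the prefix and the largest feature of its type; as long as the type is empty we also carry its number as a prefix of an outcome.
Each node and each comparison costs constant time.

In Step~2 we traverse, for each $y$, a tree whose nodes at depth $k$ are the candidate pairs $(x,y)$ with $D(x,y)\subseteq[k]$.
The root is $(y,y)$.
A node $(x,y)$ at depth $k-1$ has a copy of itself as a child.
If $D(x,y)\cup\{k\}\in C_y$, it has $m_k-1$ further children, obtained by changing the $k$-th feature of $x$.
By~\eqref{eq:cand}, each candidate pair occurs exactly once at depth $n$.
We carry along the numbers of $x$, $D(x,y)$ and $\sspan{x}{y}$, so the test is one look-up and each node costs constant time.
By Proposition~\ref{prop:count} these trees have at most $3N$ nodes altogether.

The same traversal, with one changed child instead of $m_k-1$, writes a code of $L_y$.
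An internal node writes a pair of brackets, a missing second child is written as $\mathtt0$, and a leaf is written as $\mathtt0$ or $\mathtt1$ according to whether its face is spoiled or not.
The total length is at most $9N$, so Lemma~\ref{lem:codes} gives the interiors in $O(N)$ time.
One scan of the resulting codes, with the current set and face kept on a stack, completes Step~3.

Finally, Step~4 takes $O(n)$ time, and Step~5 searches a graph with $M$ nodes and fewer than $N$ arcs.
\end{proof}

\begin{cor}\label{cor:all}
The strong basins and deepnesses for all outcomes $z$, and hence all u-local optima, can be found with fewer than $2N$ comparisons in time
$$
O\Big(\prod_{i=1}^n(m_i^2+m_i-1)\Big),
$$
which is $O(M^{\log_25})$, where $\log_25<2.322$.
\end{cor}

\begin{proof}
Compute the families $K_y$ and the strong moves once, and group the moves by type.
For each free $z$, run the search on the moves whose types lie in $K_z$.
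A set $I$ belongs to $K_z$ for at most $M/m_I$ outcomes $z$, because a face has at most one winner.
There are at most $(M/m_I)\prod_{i\in I}(m_i-1)$ strong moves of type $I$.
Apart from $O(M)$ time for each $z$, the searches therefore cost a constant times
$$
\sum_{I\subseteq[n]}\ \prod_{i\notin I}m_i^2\prod_{i\in I}(m_i-1)=\prod_{i=1}^n(m_i^2+m_i-1).
$$
This product is at least $M^2\geqslant N$.
For $t\geqslant2$ we have $t^2+t-1\leqslant\frac54t^2\leqslant t^{\log_25}$.
\end{proof}

\begin{rem}
Without the table look-ups of Lemma~\ref{lem:speedup}, \textsc{KnockOutBasin} makes the same comparisons and takes $O(nN)$ time.
\end{rem}

\section{Optimality}
\label{sec:lower}

We now show that Theorem~\ref{teo:upper} is sharp for every choice of $m_1,\dotsc,m_n$.
After renaming the values we may suppose that $z=0\dotsm0$.
The following construction will be used for both notions of best neighbor.

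\paragraph{Slices}
Let $n\geqslant2$, and write $X=X'\times\{0,\dotsc,m_n-1\}$.
Let $M'$ and $N'$ be the analogues of $M$ and $N$ for $X'$.
The sets $X'\times\{j\}$ with $j\geqslant1$ are the {\em upper slices}.
Given $S\subseteq X'\setminus\{0\}$, put $\widehat S=S\times\{1,\dotsc,m_n-1\}$.
We fix the orientation of all pairs not contained in an upper slice so that:
\begin{enumerate}[(a)]
\item $z$ wins $X'\times\{0\}$, and $(x,j)\succ z$ whenever $x\neq0$ and $j\geqslant1$;
\item for $j\geqslant1$ we have $(x,0)\succ(x,j)$ if $x\notin S$, and $(x,j)\succ(x,0)$ if $x\in S$.
\end{enumerate}

\begin{lem}\label{lem:slices}
For any tournaments on the upper slices, $\Psi(z)$ contains $X\setminus\widehat S$.
It meets $\widehat S$ if and only if some upper slice contains a strong move from $\widehat S$ to its complement.
The same holds for $\Psiw(z)$ and weak moves.
\end{lem}

\begin{proof}
By (a) and (b), $K_z$ consists of $\{n\}$ and the subsets of $[n-1]$.
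In particular $z$ is free.
There is an admissible strong move from $(x,0)$ to $z$ for each $x\neq0$, and from $(x,j)$ to $(x,0)$ for each $x\notin S$ and $j\geqslant1$.
So both basins contain $X\setminus\widehat S$.

By Proposition~\ref{prop:moves}, a basin then meets $\widehat S$ exactly when some admissible move leaves $\widehat S$.
By (b), no move of type $\{n\}$ does so.
The other admissible moves starting in $\widehat S$ are precisely its moves inside the upper slices.
\end{proof}

\begin{teo}\label{teo:lower}
For all $n\geqslant1$, all $m_1,\dotsc,m_n\geqslant2$ and every outcome $z$, a randomized algorithm that computes the strong basin $\Psi(z)$ makes at least $N/162$ comparisons.
If all features are binary, the same bound, namely $M^{\log_23}/162$, holds for deciding whether $z$ is a u-local optimum.
\end{teo}

\begin{proof}
If $n=1$, the basin is $X$ when $z$ wins $X$, and is empty otherwise.
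Lemma~\ref{lem:blocks} applies with one block of $m_1-1\geqslant N/3$ pairs.

Let $n\geqslant2$.
For $y\in X'$ put $Z(y)=\{i\in[n-1]\mid y_i=0\}$, and let $S$ be the set of those $y$ with $Z(y)=\emptyset$.
Identify each upper slice with $X'$.
In each of them, and for each $y\notin S$, form the block of pairs
$$
\big\{\{y,w\}\mid w\in F(y,Z(y)),\ w\neq y\big\},
$$
with positive orientation $y\succ w$.
In such a pair $Z(w)$ is a proper subset of $Z(y)$, so the blocks are disjoint.
Fix the remaining pairs arbitrarily.

Suppose that $(x,y)$ is a strong move in a slice, with $x\in S$ and $y\notin S$.
Then $Z(y)\subseteq D(x,y)$, so $y$ wins $F(y,Z(y))$ and its block is entirely positive.
Conversely, suppose that the block of $y$ is entirely positive.
Replacing the zeros of $y$ by ones gives $x\in S$ with $D(x,y)=Z(y)$, and $(x,y)$ is a strong move.
By Lemma~\ref{lem:slices}, $\Psi(z)$ meets $\widehat S$ if and only if some block is entirely positive.

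We have $\sum_{y\in X'}m_{Z(y)}=\prod_{i<n}\big(m_i+(m_i-1)\big)=N'$.
Hence the total size of the blocks is
$$
(m_n-1)(N'-M')\geqslant\frac{2m_n-1}{3}\cdot\frac{N'}{3}=\frac N9,
$$
where we used $M'\leqslant\frac23N'$.
Lemma~\ref{lem:blocks} gives the first statement.
If all features are binary, $\widehat S$ is a single outcome, so $\Psi(z)$ meets it exactly when $\Psi(z)=X$.
\end{proof}

\section{Weak best neighbors}
\label{sec:weak}

A face has at most one strong best neighbor to offer, but its weak best neighbors vary with the {\em status quo}.
Indeed, a weak move is a dominating pair of the tournament on $\sspan{x}{y}$, in the sense of Fisher, Lundgren, Merz and Reid~\cite{FLMR}.
This makes the weak basin harder to compute, although its cost is still well below cubic.

\begin{teo}\label{teo:weakupper}
The weak basin $\Psiw(z)$ and the weak deepnesses can be computed deterministically within each of the following time bounds:
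\begin{enumerate}[(i)]
\item $O\big(M\sum_{I\subsetneq[n]}m_I\big)$, which is $O(2^nM^2/\min_im_i)$;
\item $O\big(M^{9/4+\varepsilon}\prod_{i:\,m_i\geqslant3}(1+m_i^{-5/4})\big)$ for any fixed $\varepsilon>0$, which is $O(M^{9/4+\varepsilon})$ for binary features;
\item $O(M^{2.39})$, for arbitrary $m_1,\dotsc,m_n$.
\end{enumerate}
\end{teo}

\begin{proof}
We first compute $K_z$ as in Section~\ref{sec:algorithm}.
Since $N\leqslant2^nM$, this is within all three bounds.
If $z$ is not free, the basin is empty.
If $[n]\in K_z$, then $z$ wins $X$ and every other outcome has deepness $1$.
We suppose that neither case occurs.

(i) For every $x$ and every non-empty $I\in K_z$, list $\Phi(x,I)$.
If it is not empty, run a knock-out on it and check the survivor against the rest of the list.
This finds the weak best neighbor, if there is one, in $O(m_I)$ time.
Each pair so found is an admissible weak move, and each admissible weak move $(x,y)$ is found for $I=D(x,y)$.
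A breadth-first search finishes the computation.
Only proper subsets $I$ occur, and for them $m_I\leqslant M/\min_im_i$.

(ii) We find all weak moves; the search then takes $O(nM^2)$ time.
Let $B$ be the set of binary features, and put $d(x,y)=\#(D(x,y)\cap B)$.
We record this distance in the exponent of an indeterminate $t$, a device borrowed from fast subset convolution~\cite{BHKK}.
For each face $G$ whose type contains $B$, define a matrix indexed by $G\times G$ by
$$
P_G(w,x)=\begin{cases}t^{d(w,x)}&\text{if }w\succ x,\\0&\text{otherwise.}\end{cases}
$$
Given $x\neq y$, take $G=F(x,D(x,y)\cup B)$.
For $w\in G$ we have
$$
d(w,x)+d(w,y)-d(x,y)=2\,\#\{i\in B\mid x_i=y_i\neq w_i\},
$$
and this vanishes exactly when $w\in\sspan{x}{y}$.
So the coefficient of $t^{d(x,y)}$ in the $(x,y)$ entry of $P_G^{\mathsf T}P_G$ counts the elements of $\sspan{x}{y}$ that dominate both $x$ and $y$.
The pair $(x,y)$ is a weak move if and only if $y\succ x$ and this coefficient is zero.

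Each product $P_G^{\mathsf T}P_G$ reduces to at most $(n+1)^2$ products of matrices with entries $0$ and $1$.
With $\tau=9/4+\varepsilon/2$, the total time is $O(n^2)$ times
$$
\sum_G(\#G)^\tau=\prod_{i\in B}2^\tau\prod_{i\notin B}(m_i^\tau+m_i)\leqslant M^\tau\prod_{i\notin B}(1+m_i^{-5/4}).
$$
Since $n^2=O(M^{\varepsilon/2})$, the bound follows.

(iii) Write $M=uv$, where $u=2^{\#B}$.
The bound in (i) is at most a constant times
$$
\prod_i(m_i^2+m_i)\leqslant u^{\log_26}v^{\log_312}\leqslant u^{2.585}v^{2.262}=:T_1.
$$
For $m_i\geqslant3$ we have $1+m_i^{-5/4}\leqslant1+3^{-5/4}<3^{0.21}\leqslant m_i^{0.21}$.
So the bound in (ii), with $\varepsilon=0.001$, is at most a constant times $T_2:=u^{2.251}v^{2.461}$.
Run the two algorithms in turn, one step each, until one of them stops.
The time is at most a constant times
$$
\min\{T_1,T_2\}\leqslant T_1^{2/5}T_2^{3/5}=u^{2.3846}v^{2.3814}\leqslant M^{2.39}.
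$$
This proves (iii).
\end{proof}

\begin{teo}\label{teo:weaklower}
For all $n\geqslant1$, all $m_1,\dotsc,m_n\geqslant2$ and every outcome $z$, a randomized algorithm that computes $\Psiw(z)$ makes $\Omega(M^2/\min_im_i)$ comparisons, with an absolute implied constant.
\end{teo}

\begin{proof}
The basin is non-empty exactly when $z$ is free, which is a condition on one block of $\sum_i(m_i-1)$ pairs.
By Lemma~\ref{lem:blocks} this settles the case $n=1$ and the case of two binary features.
In the other cases, order the features so that $m_n$ is the smallest, and use the slices of Section~\ref{sec:lower}.
Note that $m_1\geqslant3$ if $n=2$.

We first choose $S$.
Let $h=\lfloor m_1/2\rfloor$ and $Q=\{x\in X'\mid x_1<h\}$, so that $\#Q\geqslant M'/3$.
Define two injective maps from $Q$ to $X'\setminus Q$ by
\begin{align*}
g(x)&=(h+x_1,\ x_2,\ \dotsc,\ x_{n-1}),\\
a(x)&=\big(h+((x_1+1)\bmod(m_1-h)),\ x_2+1,\ \dotsc,\ x_{n-1}+1\big),
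\end{align*}
where $x_i+1$ is taken modulo $m_i$ for $i\geqslant2$.
We have $a(x)\neq g(x)$: the second features differ if $n\geqslant3$, and the first ones differ if $n=2$.
Join $x$ and $x'$ when $a(x)=g(x')$.
The resulting graph on $Q$ has no loops and maximum degree at most $2$.
So it has an independent set $\{b_1,\dotsc,b_k\}$ with $k\geqslant M'/9$.

Put $a_j=a(b_j)$, $g_j=g(b_j)$ and $S=\{a_1,\dotsc,a_k,g_1,\dotsc,g_k\}$.
The $3k$ outcomes $a_j,b_j,g_j$ are distinct, and $0\notin S$.
Every element of $S$ differs from $b_j$ in the first feature, $g_j$ differs from $b_j$ only there, and $a_j$ differs from $b_j$ in all features.
Hence
\begin{equation}\label{eq:guard}
g_j\in\sspan{x}{b_j}\quad\text{for all }x\in S,\qquad\text{and}\qquad\sspan{a_j}{b_j}=X'.
\end{equation}

In each upper slice we orient the pairs as follows:
\begin{itemize}
\item the $3k$ chosen outcomes dominate all the others, which are ordered arbitrarily;
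\item $g_1\succ b_1\succ g_2\succ b_2\succ\dotsb\succ g_k\succ b_k$ and $a_1\succ\dotsb\succ a_k$ are transitive sub-tournaments;
\item $b_j\succ a_i$ if $i\leqslant j$, and $a_i\succ b_j$ if $i>j$;
\item $g_j\succ a_i$ if $i<j$.
\end{itemize}
The pairs left are $\{a_j,g_l\}$ with $l\leqslant j$.
For each $j$ they form a block, with positive orientation $a_j\succ g_l$.

Consider a weak move $(x,y)$ in the slice with $x\in S$ and $y\notin S$.
Since $y\succ x$, we have $y=b_j$ for some $j$, and either $x=g_l$ with $l>j$ or $x=a_i$ with $i\leqslant j$.
Unless $x=a_j$, the outcome $g_j$ dominates both $x$ and $b_j$, which is impossible by~\eqref{eq:guard}.
So only the pairs $(a_j,b_j)$ can be such moves.

By~\eqref{eq:guard}, $(a_j,b_j)$ is a weak move exactly when $a_j$ dominates every outcome of the slice that dominates $b_j$.
These outcomes are the $b_l$ with $l<j$, the $a_i$ with $i>j$, and the $g_l$ with $l\leqslant j$.
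The first two kinds are always dominated by $a_j$.
Thus $(a_j,b_j)$ is a weak move if and only if the $j$-th block is entirely positive.

By Lemma~\ref{lem:slices}, the basin $\Psiw(z)$ tells whether some block is entirely positive.
The blocks have total size
$$
(m_n-1)\frac{k(k+1)}2\geqslant\frac{m_n}{2}\cdot\frac{M'^2}{162}=\frac{M^2}{324\,m_n},
$$
and Lemma~\ref{lem:blocks} gives the result.
\end{proof}

\begin{cor}
For a fixed number of features, the time and the number of comparisons needed to compute a weak basin are both $\Theta(M^2/\min_im_i)$.
For any number of features, at least one of which is binary, the number of comparisons needed is $\Theta(M^2)$.
\end{cor}

\begin{proof}
Combine Theorem~\ref{teo:weaklower} with Theorem~\ref{teo:weakupper}(i) in the first case, and with reading the whole social rule in the second.
\end{proof}

\begin{problem}
For binary features, our bounds leave the time needed for a weak basin between $M^2$ and $M^{9/4+\varepsilon}$.
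Can a weak basin always be computed in $M^{2+o(1)}$ time?
\end{problem}

\section{An example}

We end with a social rule on which the two basins differ.
Take two features with $m_1=3$ and $m_2=2$, and any social rule such that
\begin{gather*}
00\succ10,\qquad00\succ20,\qquad00\succ01,\\
11\succ00,\qquad11\succ10,\qquad21\succ20,\\
01\succ11,\qquad11\succ21,\qquad21\succ01.
\end{gather*}
Let $z=00$.
Then $K_z=\{\emptyset,\{1\},\{2\}\}$, so $z$ is free and an admissible move changes one feature.

The three faces of type $\{2\}$ are won by $00$, $11$ and $21$, and the face $\{00,10,20\}$ is won by $00$.
The knock-out on $\{01,11,21\}$ selects $21$, but this face is spoiled, because $11\succ21$.
The admissible strong moves are therefore
$$
(10,00),\qquad(20,00),\qquad(01,00),\qquad(10,11),\qquad(20,21),
$$
and $\Psi(z)=\{00,10,20,01\}$.
By Remark~\ref{rem:old}, this is also the output of \textsc{ComputeUniversalBasin}.

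On the other hand, $\Phi(21,\{1\})=\{11\}$ and $\Phi(11,\{1\})=\{01\}$.
So $21,11,01,00$ is a weak domination path, and $\Psiw(z)=X$.
Theorem~5.1 of~\cite{AS} must thus be read with strong best neighbors, and under that reading Theorems~\ref{teo:upper} and~\ref{teo:lower} give its optimal form.
For the definition as it is written there, the basin is computed by Theorem~\ref{teo:weakupper}.

\end{document}
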